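# Variance blow-up of pathwise adjoint DSMC for Coulomb collisions at a Maxwellian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adjoint DSMC method of Caflisch, Silantyev and Yang computes gradients for Maxwell molecules with a reported error $O(N^{-1/2})$, and its authors proposed carrying it over to Coulomb collisions. We prove a limit on such extensions. Consider a binary collision scheme of Takizuka–Abe or Nanbu type, together with any pathwise adjoint rule that is unbiased in each collision and obeys a scale-invariant moment bound. We differentiate a directional velocity moment of order at least two at time $T$ with respect to an initial temperature or drift, at a Maxwellian. Once $N$ exceeds a power of $1/\Delta t$ that depends on $T$, the variance of the gradient is at least $N^{-1}\Delta t^{-\kappa T+o(1)}$, where $\kappa=5/(18\sqrt{2\pi})$ in our units. For an isotropic rule that is the exact derivative of the simulation, $\kappa$ increases to $1/(2\sqrt{2\pi})$. For the drift parameter, two explicit methods attain these exponents.

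## 1. Introduction

Design and inverse problems for gases and plasmas require gradients of quantities that are computed by particle simulation. The adjoint direct simulation Monte Carlo (DSMC) method [1] obtains all components of such a gradient from one backward sweep through the recorded collisions. For the constant kernel treated in [1], a backward collision never increases the Euclidean norm of the adjoint particles, and the observed error has the usual Monte Carlo size. The authors of [1] suggest handling velocity-dependent interactions through a scheme with constant collision rate, such as that of Bobylev and Nanbu [8]. They name Coulomb collisions as an application.

The method has since been extended to bounded velocity-dependent kernels by adding score-function terms [2], and to spatially inhomogeneous problems [4]; see [3] for a survey. Convergence of particle adjoints for Fokker–Planck equations is studied in [5]. We know of no variance bound, upper or lower, for adjoints of the Coulomb schemes [6, 7, 8]. The closest result is Fournier's uniqueness theorem for the Landau equation [9]. There, the logarithmic divergence of $\int|u|^{-3}du$ leads to a log-Lipschitz upper bound for one particular coupling of two solutions.

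Our main result is that this logarithm cannot be avoided within a broad class of pathwise adjoints, and that it reaches the computed gradient. A pair with relative velocity $u$ receives a kick of variance $\Delta t/|u|$, which is integrable at $u=0$. Any unbiased derivative of that kick has mean square at least of order $\Delta t/|u|^3$, down to $|u|\approx\Delta t^{1/3}$. Each step therefore amplifies noise by a factor $1+c\,\Delta t\log(1/\Delta t)$, and these factors compound to a power of $1/\Delta t$.

Theorem 1 makes this precise at a Maxwellian, for rules satisfying conditions (R1) and (R2) below and for all $N$ above a power of $1/\Delta t$. It covers the moments and temperature parameters used for testing in [1], evaluated at equal temperatures. Theorem 2 shows that the exponents are optimal for a drift parameter. In that case an isotropic "discretize-then-optimize" (DTO) adjoint is strictly worse than the best unbiased rule.

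Several ingredients come from earlier work. Defining a pathwise derivative by an identity in expectation follows [14]. Our first optimal rule adapts the parallel coupling of Tanaka and Rousset [11, 12], and the first half of Lemma 1 is an infinitesimal form of the optimal Gaussian coupling used in [10]. Our second rule uses an energy-conserving rotation similar to that of [13].

Section 2 describes the schemes and states the results. Section 3 analyzes one time step, and Section 4 proves the lower bound. Section 5 constructs the two optimal rules, and Section 6 concludes. Two short-time estimates are proved in the appendices.

## 2. Coulomb collisions and the adjoint DSMC method

We first describe the forward simulation and then the class of adjoints. Throughout, $h=\Delta t$ is small, $L=\log(1/h)$ and $K=\lfloor T/h\rfloor$. Positive constants $c,C$ do not depend on $h$ or $N$. For matrices, $|\cdot|$ is the Frobenius norm.

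### 2.1. Binary collision schemes

For $u=v-v_*\ne0$, put
$$\alpha=u/|u|,\qquad P=I-\alpha\alpha^T,\qquad a(u)=P/|u|,\qquad \tau=h/|u|^3,\qquad \bar\tau=\min(1,\tau).$$
We write the homogeneous Landau equation as
$$\partial_tf=\frac18\,\nabla\cdot\int a(v-v_*)\big(f(v_*)\nabla f(v)-f(v)\nabla f(v_*)\big)\,dv_* .\tag{1}$$

A binary collision scheme evolves velocities $V_k=(v_{k,1},\dots,v_{k,N})$, with $N$ even. At each step the particles are split uniformly at random into ordered pairs. Each pair is updated independently by
$$v'=v+\tfrac12z,\qquad v_*'=v_*-\tfrac12z,\qquad z=u'-u,\qquad u'=|u|\sigma,\qquad \sigma=\cos\theta\,\alpha+\sin\theta\,\nu .\tag{2}$$
Here $\nu$ is a uniform unit vector perpendicular to $\alpha$, independent of $\theta$. We assume the following form of consistency with (1).

**(S)** The law of $\theta$ depends only on $\tau$. The functions $\lambda_j(\tau)=\mathbb E(1-\cos\theta)^j$, $j=1,2$, are $C^1$ on an interval $[0,\tau_0]\subset[0,1]$ and vanish at $0$. They satisfy $\lambda_1'=1+O(\tau)$ and $\lambda_2'=O(\tau)$.

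The schemes of Takizuka–Abe [6] and Nanbu [7] satisfy (S). For a fixed pair, (S) gives
$$\mathbb Ez=-\lambda_1u,\qquad \lambda_1\le C\bar\tau,\qquad \mathbb E|z|^2\le C\bar\tau|u|^2,\qquad \mathbb E|z|^4\le C\bar\tau^2|u|^4 .\tag{3}$$
The matrix $\Sigma=\mathbb Ezz^T$ equals $|u|^2\big(\lambda_2\alpha\alpha^T+(\lambda_1-\lambda_2/2)P\big)$, so
$$|\Sigma-ha|+|u|\,|\nabla(\Sigma-ha)|\le C\tau^2|u|^2\qquad(\tau\le\tau_0).\tag{4}$$

Let $\mu$ be the standard Gaussian density on $\mathbb R^3$. We write $\mathbb E_v$ for expectation over a collision of $v$ with a partner $v_*\sim\mu$. Integration in polar coordinates gives, uniformly in $v$,
$$\begin{aligned}&\mathbb E_v\bar\tau\le ChL, &&\mathbb E_v\big[\bar\tau(|u|+|u|^2+\bar\tau)\big]\le Ch,\\ &\mathbb E_v[\bar\tau^2|u|^2]\le Ch^{5/3}, &&\mathbb E_v[\bar\tau^2|u|^4]\le Ch^2 .\end{aligned}\tag{5}$$

If $v,v_*$ are independent samples of $\mu$, then $\alpha$ is uniform given $v+v_*$ and $|u|$. Hence $(v,v_*)$ and $(v',v_*')$ are exchangeable. A simulation started from independent samples of $\mu$ therefore consists of independent samples of $\mu$ at every step, even conditionally on the pairings.

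### 2.2. Adjoint rules

An *adjoint rule* supplies, for each $h$ and $u$, a random $3\times3$ matrix $M$ drawn jointly with $u'$. It plays the role of $\partial u'/\partial u$. We require two conditions.

**(R1)** For every smooth $g$, the map $u\mapsto\mathbb Eg(u')$ is differentiable for $u\neq0$, with gradient $\mathbb E[M^T\nabla g(u')]$.

**(R2)** $\mathbb E\big(|M-I|^2+|M-I|^8\big)\le C_0\bar\tau$, with $C_0$ independent of $u$ and $h$.

Condition (R1) is unbiasedness for one collision. Condition (R2) asks $M-I$ to obey the bound that $z/|u|$ obeys. It excludes, for example, the Jacobian obtained by sampling the azimuth in a fixed polar frame, which is unbounded near the poles.

A rule is *exact* if $u'=\Phi(u,\omega)$ and $M=\nabla_u\Phi$, where $\Phi$ is $C^1$ in $u\ne0$ and the law of $\omega$ does not depend on $u$. Exact rules are those of the DTO approach. A rule is *isotropic* if, for every rotation $O$, the law of $M$ at $Ou$ is the law of $OMO^T$ at $u$.

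Since pairs are ordered at random, we may assume that $(-u',M)$ at $-u$ has the law of $(u',M)$ at $u$. This symmetrization preserves all the properties above.

Put $D=(M-I)/2$. Apply (R1) to linear and quadratic $g$, and use (R2) when $\tau>\tau_0$. For every vector $e$ and symmetric matrix $S$ we obtain
$$\mathbb ED=\tfrac12\nabla_u\mathbb Ez,\qquad|\mathbb ED|\le C\bar\tau,\qquad\mathbb E[Sz\cdot De]=\tfrac14\operatorname{tr}(S\,\partial_e\Sigma).\tag{6}$$

The objective is $\mathcal J=\frac1N\sum_ir(v_{K,i})$. The initial velocities depend on a parameter $m$, and we put $w_{0,i}=\partial_mv_{0,i}$.

> **Algorithm 1. Adjoint DSMC with a general rule.**
> 1. Run (2) for $K$ steps, recording the pairs and the matrices $D$.
> 2. Set $\boldsymbol\gamma_{K,i}=\nabla r(v_{K,i})$.
> 3. For $k=K-1,\dots,0$, update each pair by
> $$\boldsymbol\gamma=\boldsymbol\gamma'+D^T(\boldsymbol\gamma'-\boldsymbol\gamma_*'),\qquad\boldsymbol\gamma_*=\boldsymbol\gamma_*'-D^T(\boldsymbol\gamma'-\boldsymbol\gamma_*').$$
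> 4. Return $G=\frac1N\sum_i\boldsymbol\gamma_{0,i}\cdot w_{0,i}$.

Up to the sign of $\boldsymbol\gamma$, the backward collision of [1] is step 3 with $M=\sigma\alpha^T$.

The transpose of step 3 is the tangent update
$$w'=w+D(w-w_*),\qquad w_*'=w_*-D(w-w_*).$$
We write it as $W_{k+1}=\mathbf B_kW_k$ in $\mathbb R^{3N}$. The vector of adjoint particles then satisfies $\Gamma_k=\mathbf B_k^T\Gamma_{k+1}$, and
$$NG=\Gamma_k\cdot W_k\qquad\text{for every }k.\tag{7}$$

### 2.3. The test problems and the main results

We take $r(v)=\rho(v_x)$, where $\rho$ is a polynomial of degree at least two. This includes the moments $v_x^2$ and $v_x^4$ of [1]. Let $\hat x$ be the first coordinate vector. We consider two parameters, each at a value where the initial density is $\mu$.

- **Temperature.** The component of each Gaussian sample along a coordinate vector $\hat l$ is multiplied by $\sqrt m$, as in [1]. At $m=1$ we have $w_{0,i}=Uv_{0,i}$, with $U=\frac12\hat l\hat l^T$.
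- **Drift.** Each Gaussian sample is shifted by $ms_i\hat x$, where the $s_i\in\{0,1\}$ are independent fair labels. At $m=0$ we have $w_{0,i}=s_i\hat x$.

The quantities being estimated are well behaved. By stationarity, $N\operatorname{Var}\mathcal J=\operatorname{Var}_\mu r$. The derivative $\partial_m\mathbb E\mathcal J$ is the covariance of $\mathcal J$ with the score of the initial sample. By Cauchy–Schwarz it is bounded uniformly in $h$, $N$ and $T$.

For $b\in\{5/2,\,9/2\}$, define
$$\kappa=\frac{2\pi b}{9}\,\mu(0)=\frac{b}{9\sqrt{2\pi}} .\tag{8}$$

**Theorem 1.** *Assume (S), (R1) and (R2). Fix $T>0$ and either parameter above. There is $p\ge4$, depending only on $T$, $C_0$ and the scheme, with the following property. For every $\varepsilon>0$, all sufficiently small $h$ and all even $N\ge h^{-p}$,*
$$\operatorname{Var}G\ge N^{-1}h^{-\kappa T+\varepsilon},$$
*with $b=5/2$. If the rule is exact and isotropic, this holds with $b=9/2$.*

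**Theorem 2.** *The Takizuka–Abe scheme has a rule satisfying (R1) and (R2) such that, with $b=5/2$, for small $h$ and all even $N\ge h^{-4}$,*
$$\mathbb E|\Gamma_0|^2\le CNh^{-\kappa T},\qquad\text{and}\qquad\operatorname{Var}G\le CN^{-1}h^{-\kappa T}\ \text{ for the drift parameter.}$$
*The same bounds hold with $b=9/2$ for a scheme satisfying (S) and an exact isotropic rule satisfying (R1) and (R2).*

The exponents are large on the physical time scale. Under (1), a small temperature anisotropy initially decays at the rate $1/t_r$, with $t_r=10\sqrt\pi$; see [13, Eqs. (19)–(20)]. Table 1 expresses the exponents in this unit.

| Rules satisfying (R1), (R2) | $\kappa$ | $\kappa t_r$ |
|---|---|---|
| all | $5/(18\sqrt{2\pi})$ | $25/(9\sqrt2)\approx1.96$ |
| exact and isotropic | $1/(2\sqrt{2\pi})$ | $5/\sqrt2\approx3.54$ |

*Table 1. Powers of $1/\Delta t$ acquired by the variance per unit time and per relaxation time.*

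## 3. Amplification in one time step

We first bound the noise that an unbiased rule must create in a single collision. We then average over the partner.

### 3.1. A single collision

**Lemma 1.** *Let $e$ be a unit vector. On a sphere $|u|=\mathrm{const}$ with $\tau\le\tau_0$, the average of $\mathbb E|(M-I)e|^2$ is at least $\frac b3\tau-C\tau^{3/2}$, with $b$ as in Theorem 1.*

*Proof.* Expand $\mathbb E|(M-I)e-Sz|^2\ge0$ and use (6). This gives
$$\mathbb E|(M-I)e|^2\ge\operatorname{tr}(S\,\partial_e\Sigma)-\operatorname{tr}(S\Sigma S).$$
Write $e=e_r\alpha+e_\perp$ with $e_\perp\perp\alpha$. Then
$$\partial_ea=-|u|^{-2}\big(e_rP+e_\perp\alpha^T+\alpha e_\perp^T\big).$$
Choose $S=-|u|^{-1}\big(\frac12e_rP+e_\perp\alpha^T+\alpha e_\perp^T\big)$. By (4), the two traces are $\tau(e_r^2+2|e_\perp|^2)$ and $\tau(\frac12e_r^2+|e_\perp|^2)$, up to $O(\tau^2)$. Hence
$$\mathbb E|(M-I)e|^2\ge\tau\big(\tfrac12e_r^2+|e_\perp|^2\big)-C\tau^2 .\tag{9}$$
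The bracket has spherical average $5/6$, which proves the claim for $b=5/2$.

Now let the rule be exact and isotropic. The spherical average of $\mathbb E(M-I)^T(M-I)$ is then a multiple of $I$, so it suffices to bound its trace. By (9), the radial direction contributes at least $\tau/2-C\tau^2$.

For the tangential directions, fix $\omega$ and regard $\zeta=\sigma-\alpha$ as a function of $\alpha$. Its spherical gradient is $(M-I)P$. Let $\|\cdot\|$ be the $L^2$ norm for normalized surface measure. Let $\zeta_j$ be the spherical harmonic component of degree $j$. The eigenvalues of minus the spherical Laplacian are $0,2,6,\dots$, so
$$\|\nabla\zeta\|^2\ge2\|\zeta\|^2-2|\zeta_0|^2+4\|\zeta_2\|^2 .$$

Since $|\sigma|=1$, we have $\zeta\cdot\alpha=-|\zeta|^2/2$. Average the identity
$$(\zeta\cdot\alpha)\alpha=\tfrac13\zeta+\big(\alpha\alpha^T-\tfrac13I\big)\zeta$$
over the sphere. Only $\zeta_2$ contributes to the last term, and $\|(\alpha\alpha^T-\frac13I)e\|^2=2/9$ for every unit $e$. It follows that $|\zeta_0|\le\sqrt2\|\zeta_2\|+\frac32\|\zeta\|^2$, and so $|\zeta_0|^2-2\|\zeta_2\|^2\le3\|\zeta\|^3$. Therefore
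$$\mathbb E\|\nabla\zeta\|^2\ge2\,\mathbb E\|\zeta\|^2-6\,\mathbb E\|\zeta\|^3\ge4\tau-C\tau^{3/2},$$
where we used $\mathbb E\|\zeta\|^2=2\lambda_1$ and (3). The trace is thus at least $\frac92\tau-C\tau^{3/2}$. ∎

### 3.2. Localization near the maximum of the density

Close encounters are most frequent near $v=0$. Fix $\delta\in(0,1)$ and put
$$\phi(v)=(\delta^2-|v|^2)_+^2,\qquad\kappa_\delta=\kappa e^{-\delta^2/2}.$$
Constants may now depend on $\delta$.

**Lemma 2.** *For all $v$ and all unit vectors $e$,*
$$\mathbb E_v\big[\phi(v')|e+De|^2+\phi(v_*')|De|^2\big]\ge\big(1+h(\kappa_\delta L-C)\big)\phi(v).$$

*Proof.* We may assume $d=\delta^2-|v|^2>0$. Put
$$X=|v|^2-|v'|^2=-v\cdot z-|z|^2/4,\qquad Y=|e+De|^2 .$$
We apply the elementary inequality $(d+s)_+^2\ge d^2+2ds+s_+^2$ to both weights.

We keep the term with $\phi(v_*')$ only for $|u|\le1$, where $\big||v|^2-|v_*'|^2\big|\le3|u|$. For the other term, $|X|\le(1+|u|)|z|$ and $|z|\le2|u|$. Hence (3) and (R2) give $|\mathbb E[XY]|\le C\bar\tau(|u|+|u|^2)$ for a fixed pair. By (5), the left side of the lemma is at least
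$$d^2\Big(1+2e\cdot\mathbb E_v[De]+2\,\mathbb E_v\big[|De|^21_{|u|\le1}\big]\Big)-Cdh+\mathbb E_v[X_+^2Y].\tag{10}$$

The function $u\mapsto\mathbb Ez$ is Lipschitz by (6). Integration by parts therefore gives
$$|\mathbb E_vD|\le C\int|\nabla\mu(v-u)|\,\bar\tau|u|\,du\le Ch .$$
Next we use $\mu(v-u)\ge\mu(v)-C|u|$, and we integrate Lemma 1 over $(h/\tau_0)^{1/3}\le|u|\le1$. The result is
$$2\,\mathbb E_v\big[|De|^21_{|u|\le1}\big]\ge2\mu(v)\cdot\frac b{12}\cdot\frac{4\pi}3\,hL-Ch\ge h(\kappa_\delta L-C).$$

It remains to absorb the term $-Cdh$ in (10). If $|v|\le\delta/2$, then $dh\le Cd^2h$ and we are done.

Suppose $|v|>\delta/2$, and restrict to $1\le|u|\le2$. There $X=-|u|\sin\theta\,(v\cdot\nu)$ up to an error $O(h)$ in $L^2$. Since $\nu$ is uniform, this shell contributes at least $ch$ to $\mathbb E_vX_+^2$. By Cauchy–Schwarz, the event $|D|>1/2$ accounts for only $O(h^{3/2})$ of that amount. Off this event $Y\ge1/4$, so $\mathbb E_v[X_+^2Y]\ge ch$. Finally, $Cdh\le ch+C'd^2h$. ∎

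## 4. Lower bound for the variance

We now prove Theorem 1. Fix $\eta\in(0,1/2)$, and put
$$n=\lfloor h^{\eta-1}\rfloor,\qquad t=nh\approx h^\eta .$$
The first $n$ steps create noise in the tangent, the following steps amplify it, and the last $n$ steps transmit it to $G$. Constants may depend on $\delta$ and $\eta$. The exception is a constant in an exponent, as in $h^{-C}$, which depends only on $T$, $C_0$ and the scheme.

### 4.1. Typical configurations

Write $\langle F\rangle_i=\frac1{N-1}\sum_{j\ne i}F(v_i-v_j)$. Call a configuration *good* if, for every $i$,
$$\langle\bar\tau\rangle_i\le ChL,\qquad\big\langle\bar\tau(|u|+|u|^2+\bar\tau)\big\rangle_i\le Ch .\tag{11}$$
The averaged functions are bounded. By (5) and Hoeffding's inequality, for a suitable $C$, each $V_k$ fails to be good with probability at most $CNe^{-cNh^2}$.

By (R2), the conditional eighth moment of the operator norm of $\mathbf B_k$ is at most $CN$. Every product of consecutive $\mathbf B_k$ therefore has eighth moment at most $(CN)^K$. For $N\ge h^{-4}$ we have $K\log N=o(Nh^2)$.

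Each quantity to which we apply (11) has degree at most four in such products and grows polynomially in $N$ and the velocities. By Hölder's inequality, configurations that are not good contribute $O(e^{-c\sqrt N})$ to its expectation. We omit these contributions.

### 4.2. An auxiliary tangent

Let $\boldsymbol\phi$ be the block diagonal matrix with blocks $\phi(v_i)I$ at the current time. Put $k_0=0$ for the drift parameter and $k_0=n$ for the temperature parameter.

**Lemma 3.** *There is a matrix $\mathbf S$, depending on $V_{k_0}$, such that*
$$0\preceq\mathbf S\preceq\operatorname{Cov}(W_{k_0}\mid V_{k_0}),\qquad\mathbf S\preceq h^{-2}I,\qquad\mathbb E\operatorname{tr}(\boldsymbol\phi\mathbf S)\ge ctN .$$

For the drift parameter, take the block diagonal matrix with blocks $\frac14\hat x\hat x^T$. The temperature case is proved in Appendix A.

Let $\Xi$ be a standard Gaussian vector in $\mathbb R^{3N}$, independent of the simulation. Define
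$$\widetilde W_{k_0}=\mathbf S^{1/2}\Xi,\qquad\widetilde W_{k+1}=\mathbf B_k\widetilde W_k .$$
Let $\mathcal F_k$ be generated by $\Xi$ and the simulation up to time $k$.

Given $V_{k_0}$, the vectors $W_{k_0}$ and $\Gamma_{k_0}$ are independent. Conditioning on $(V_{k_0},\Gamma_{k_0})$ in (7) gives
$$N^2\operatorname{Var}G\ge\mathbb E\big[\Gamma_{k_0}^T\mathbf S\,\Gamma_{k_0}\big]=\mathbb E\big(\Gamma_K\cdot\widetilde W_K\big)^2 .\tag{12}$$

Given the simulation, $\widetilde W_k$ is a centered Gaussian vector. Call its covariance $\mathbf S_k$. We claim that
$$\mathbb E|\mathbf S_k|^2\le h^{-C}N,\qquad k_0\le k\le K .\tag{13}$$
To see this, put $\mathbf H=\mathbf B_k^T\mathbf B_k$. Then
$$|\mathbf S_{k+1}|^2=\operatorname{tr}\big((\mathbf S_k\mathbf H)^2\big)\le\operatorname{tr}(\mathbf S_k^2\mathbf H^2).$$
On each pair, $\mathbf H^2$ fixes the sum and acts on the difference by $(M^TM)^2$. By (6) and (R2), $|\mathbb E(M^TM)^2-I|\le C\bar\tau$. With (11), this gives $\mathbb E[\mathbf H^2\mid\mathcal F_k]\preceq(1+ChL)I$. Iterating from $|\mathbf S|^2\le3Nh^{-4}$ proves (13).

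The bound (13) allows us to neglect correlations between collision partners. For bounded matrix kernels $A$ and $B$, at any time $k$,
$$\mathbb E\,\frac1{N-1}\sum_{i\ne j}\tilde w_i^T\big(A(v_i,v_j)\tilde w_i+B(v_i,v_j)\tilde w_j\big)=\mathbb E\sum_i\tilde w_i^T(\mathbb E_{v_i}A)\,\tilde w_i+O(h^{-C}\sqrt N).\tag{14}$$
Indeed, the difference is $\mathbb E\operatorname{tr}(\mathbf R\mathbf S_k)$ for a matrix $\mathbf R$ depending on $V_k$. The off-diagonal blocks of $\mathbf R$ are $O(1/N)$. Its diagonal blocks have mean square $O(1/N)$, because the velocities are independent. Hence $\mathbb E|\mathbf R|^2\le C$, and (14) follows from (13) by Cauchy–Schwarz.

### 4.3. Growth of the tangent

Let
$$Q_k=\mathbb E\sum_i\phi(v_{k,i})|\tilde w_{k,i}|^2 .$$
Conditioning on $\mathcal F_k$ puts $Q_{k+1}$ in the form of the left side of (14), with
$$A=\mathbb E\big[\phi(v')(I+D)^T(I+D)+\phi(v_*')D^TD\big].$$
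Lemma 2 then gives
$$Q_{k+1}\ge\big(1+h(\kappa_\delta L-C)\big)Q_k-h^{-C}\sqrt N .$$
By Lemma 3, $Q_{k_0}\ge ctN$. If $p$ is large enough, induction shows that $Q_k$ is increasing and that the last term is at most $hQ_k$. Consequently,
$$Q_k\ge Nh^{\eta-\kappa_\delta T+o(1)},\qquad K-n\le k\le K .\tag{15}$$

### 4.4. From the tangent to the gradient

Large tangent particles need not make $G$ noisy, since their contributions may cancel. For linear $r$ they cancel exactly, by conservation of momentum. We rule out such cancellation using the adjoint equation for the distribution function, discretized in time. Its one-step operator is
$$\mathcal Pg(v)=g(v)+\mathbb E_v\big[g(v')+g(v_*')-g(v)-g(v_*)\big].$$
Let $g$ be smooth with polynomially bounded derivatives. Differentiating in the variables $v+v_*$ and $u$, and using (R1), gives
$$\nabla\mathcal Pg(v)=\mathbb E_v\,\xi[g],\qquad\xi[g]=\nabla g(v')+D^T\big(\nabla g(v')-\nabla g(v_*')\big).\tag{16}$$

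Let $\|\cdot\|_{H^4(\mu)}$ be the sum of the $L^2(\mu)$ norms of all derivatives of order at most four. The next lemma is proved in Appendix B.

**Lemma 4.** *Each $\mathcal P^jr$ is smooth with polynomially bounded derivatives, and $\|\mathcal P^jr-r\|_{H^4(\mu)}\le Ct$ for $j\le n$.*

By Sobolev embedding, the same bound holds in $C^2$ on every fixed ball.

Take $g=\mathcal P^jr$ with $j\le n$, and a pair with $|v|\le1$ and $1\le|u|\le2$. Taylor's formula gives
$$\xi[g]-\nabla g(v)=\tfrac12\rho''(v_x)z_x\hat x+\big(\rho'(v_x)-\rho'(v_x-u_x)\big)D^T\hat x+O\big((t+|z|)(|z|+|D|)\big).$$
By (3), (4) and (6), uniformly over these pairs,
$$\begin{aligned}\operatorname{Cov}(\xi[g],z_x)&=h\,q(v,u)+o(h),\\ q(v,u)&=\tfrac12\rho''(v_x)\,a_{xx}\hat x+\tfrac14\big(\rho'(v_x)-\rho'(v_x-u_x)\big)\nabla a_{xx}.\end{aligned}\tag{17}$$
Moreover,
$$\mathbb E_v\big[qq^T1_{1\le|u|\le2}\big]\succeq cI\qquad(|v|\le1).\tag{18}$$
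Otherwise, compactness and analyticity give a point $v$ and a unit vector $e$ with $e\cdot q(v,u)=0$ for all $u\ne0$. Taking $u_x=0$ shows that $\rho''(v_x)\,e\cdot\hat x=0$. Since $\rho'$ is a nonconstant polynomial, it follows that $\partial_ea_{xx}\equiv0$. This is impossible, because $a_{xx}$ tends to zero at infinity and does not vanish identically.

For $K-n\le k\le K$, put
$$g_k=\mathcal P^{K-k}r,\qquad H_k=\sum_i\nabla g_k(v_{k,i})\cdot\tilde w_{k,i}.$$
Then $H_K=\Gamma_K\cdot\widetilde W_K$. Also $H_{k+1}=\sum_i\xi_i\cdot\tilde w_{k,i}$, where $\xi_i$ is $\xi[g_{k+1}]$ for the collision of particle $i$. By (16),
$$\mathbb E[H_{k+1}\mid\mathcal F_k]-H_k=\epsilon_k\cdot\widetilde W_k .$$
Here the $i$-th block of $\epsilon_k$ is an average of $N-1$ terms that are independent and centered given $v_{k,i}$. Lemma 4 and (R2) give $\mathbb E|\epsilon_k|^2\le C$. Integrating first over $\Xi$, and then using Hölder's inequality and (13), we obtain
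$$\|\epsilon_k\cdot\widetilde W_k\|_{L^{4/3}}\le C\big(\mathbb E|\epsilon_k|^2\big)^{1/2}\big(\mathbb E|\mathbf S_k|^2\big)^{1/4}\le h^{-C}N^{1/4}.\tag{19}$$

We test $H_K$ against the martingale differences
$$Z_k=\sum_i\phi(v_i)\,1_{1\le|u_i|\le2}\,\big(q(v_i,u_i)\cdot\tilde w_i\big)\,(z_i+\lambda_1u_i)\cdot\hat x,\qquad K-n\le k<K .$$
All quantities in the sum refer to the collision of particle $i$ at step $k$. Given $\mathcal F_k$ and the pairing, $Z_k$ is a sum of independent centered terms, one for each pair. Hence
$$\mathbb EZ_k^2\le ChQ_k,\qquad\mathbb EZ_k^4\le C\,\mathbb E|\widetilde W_k|^4\le CN\,\mathbb E|\mathbf S_k|^2\le h^{-C}N^2 .\tag{20}$$

By the same independence, $\mathbb E[H_{k+1}Z_k]$ has the form of the left side of (14). Thus (17) and (18) give
$$\mathbb E[H_{k+1}Z_k]\ge chQ_k-h^{-C}\sqrt N .$$
By (19) and (20), replacing $H_{k+1}$ with $H_K$ changes this expectation by at most $h^{-C}N^{3/4}$. For $p$ large enough we conclude that $\mathbb E[H_KZ_k]\ge chQ_k$.

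The $Z_k$ are orthogonal. Cauchy–Schwarz, (20) and (15) now give
$$\mathbb EH_K^2\ge\frac{\big(\sum_k\mathbb E[H_KZ_k]\big)^2}{\sum_k\mathbb EZ_k^2}\ge ch\sum_{k=K-n}^{K-1}Q_k\ge Nh^{2\eta-\kappa_\delta T+o(1)} .$$
Insert this in (12), and choose $\eta$ and $\delta$ small in terms of $\varepsilon$. This proves Theorem 1. ∎

## 5. Two adjoint rules that attain the bounds

We construct the two rules of Theorem 2 and then estimate them together.

### 5.1. Parallel transport for the Takizuka–Abe scheme

In this scheme $\tan(\theta/2)=\sqrt{\tau/2}\,|\omega|$, with $\omega$ a standard normal number. Then $1-\cos\theta=\tau\omega^2/(1+\tau\omega^2/2)$, which gives (S). Define
$$M=\cos\theta\,I+\sigma\alpha^T-\alpha\sigma^T+\tfrac32(\alpha-\cos\theta\,\sigma)\alpha^T .\tag{21}$$

To check (R1), take $\tilde u$ near $u$. Let $O$ be the rotation in the plane of $\alpha$ and $\tilde\alpha$ that takes $\alpha$ to $\tilde\alpha$. Compute $\tilde\theta$ from the same $\omega$. Then $|\tilde u|\,O(\cos\tilde\theta\,\alpha+\sin\tilde\theta\,\nu)$ has the post-collision law at $\tilde u$.

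We differentiate this expression at $\tilde u=u$. In a direction $e\perp\alpha$ the derivative is $(\alpha\times e)\times\sigma=Me$. In the direction $\alpha$ it is $M\alpha$, because $|u|\,\partial_{|u|}\theta=-\frac32\sin\theta$. Dominated convergence gives (R1).

Condition (R2) follows from $|M-I|\le C|\sigma-\alpha|$. Evaluating (21) on the basis $\alpha,\nu,\alpha\times\nu$ gives
$$|M|^2=3+\tfrac54\sin^2\theta .$$

### 5.2. The exact adjoint of a rotation scheme

Let $\omega$ be a standard Gaussian vector and $\hat\omega=\omega/|\omega|$. Put $u'=Ru$, where $R$ is the rotation about $\hat\omega$ through the angle $\psi$ given by $\tan(\psi/2)=\frac12\sqrt\tau\,|\omega|$. By rotational symmetry this is a scheme of the form (2). It satisfies (S), since
$$1-\cos\theta=\frac{\tau|\omega\times\alpha|^2/2}{1+\tau|\omega|^2/4}.$$
Its Jacobian is
$$M=R-\tfrac32\sin\psi\,(\hat\omega\times\sigma)\alpha^T,\qquad|M|^2=3+\tfrac94\sin^2\psi\,|\hat\omega\times\alpha|^2 .\tag{22}$$
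This rule is exact and isotropic. The bound $|M-I|\le C\min(1,\sqrt\tau\,|\omega|)$ gives (R1) and (R2).

### 5.3. The upper bound

Both rules satisfy $M^T\sigma=\alpha$ and $\mathbb E|M|^2=3+b\tau+O(\tau^2)$, with $b=5/2$ and $b=9/2$ respectively. At equilibrium the joint law of $(u',M)$ is invariant under rotations. Therefore
$$\mathbb E[MM^T\mid v',v_*']=I+\mathcal K(u'),\qquad\mathcal K(u)=\tfrac12\big(\mathbb E|M|^2-3\big)P .$$
The kernel $\mathcal K$ is bounded and positive semidefinite, and it equals $\frac b2\tau P+O(\tau^2)$. Hence
$$\mathbb E_v\mathcal K\preceq\mu(0)\int_{|u|\le1}\mathcal K\,du+ChI\preceq(2\kappa hL+Ch)I .$$
By Hoeffding's inequality, we may add the condition $\langle\mathcal K\rangle_i\preceq(2\kappa hL+Ch)I$ to the definition of a good configuration.

Given $V_{k+1}$, the vector $\Gamma_{k+1}$ is independent of step $k$, and the pairing at that step is uniform. Thus
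$$\mathbb E|\Gamma_k|^2-\mathbb E|\Gamma_{k+1}|^2=\mathbb E\Big[\frac12\sum_i\boldsymbol\gamma_i^T\langle\mathcal K\rangle_i\boldsymbol\gamma_i-\frac1{2(N-1)}\sum_{i\ne j}\boldsymbol\gamma_i^T\mathcal K(v_i-v_j)\boldsymbol\gamma_j\Big],\tag{23}$$
with the right side evaluated at time $k+1$.

Bounding the second sum in absolute value would lose the sharp constant. Instead we compare $\mathcal K$ with a kernel of positive type. Let
$$\Psi(u)=\sqrt{2/\pi}\;e^{-|u|^2/2}\big(I-\tfrac13uu^T\big),\qquad\mathcal K_0(u)=\frac{bh}2\int_0^{h^{-1/3}}\Psi(su)\,s^2\,ds .$$
The Fourier transform of $\Psi$ at $y$ is a positive multiple of $2I+yy^T$. Hence
$$\sum_{i,j}\boldsymbol\gamma_i^T\mathcal K_0(v_i-v_j)\boldsymbol\gamma_j\ge0$$
for every configuration. Since $\int_0^\infty\Psi(su)s^2ds=P/|u|^3$, we also have $|\mathcal K-\mathcal K_0|\le C\bar\tau^2$ and $|\mathcal K_0(0)|\le C$.

By (11), the second term in (23), including its sign, is therefore at most $C(h+1/N)|\Gamma_{k+1}|^2$. We conclude that
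$$\mathbb E|\Gamma_k|^2\le(1+\kappa hL+Ch)\,\mathbb E|\Gamma_{k+1}|^2 .$$
Since $\mathbb E|\Gamma_K|^2\le CN$, this gives the first bound of Theorem 2.

For the drift parameter, we condition on the simulation and use the conservation of $\sum_i\boldsymbol\gamma_{k,i}$. This gives
$$N\operatorname{Var}G=\frac14\operatorname{Var}_\mu\big(\rho'(v_x)\big)+\frac1{4N}\sum_i\mathbb E(\boldsymbol\gamma_{0,i}\cdot\hat x)^2,$$
and the second bound follows. ∎

**Remark 1.** The Coulomb interaction is the threshold. Take $\tau=h|u|^{-s}$ with $0\le s<3$, and replace $\frac32$ by $\frac s2$ in the two formulas for $M$. Then $|\mathcal K|\le C\bar\tau$ and $\mathbb E_v\bar\tau\le Ch$. Identity (23) now gives $\mathbb E|\Gamma_0|^2\le Ce^{CT}N$ at equilibrium, uniformly for small $h$ and $N\ge h^{-4}$.

## 6. Conclusion

For Coulomb collisions, no adjoint rule satisfying (R1) and (R2) has an $O(N^{-1/2})$ root-mean-square error uniformly in the time step. The failure occurs already at a Maxwellian and for every $T>0$, although the forward variance and the derivative being estimated remain bounded. For the drift parameter we determined the optimal exponent. It is attained by the rule (21), and exact isotropic differentiation increases it by a factor of at least $9/5$.

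Some questions remain open. We have not proved a matching upper bound for the temperature parameter. We have not treated $N<h^{-p}$ or initial data away from equilibrium. The lower bound also does not apply to methods that use score-function terms or accept a bias in close encounters, and these are natural candidates for a stable Coulomb adjoint.

## Appendix A. Noise created in the first steps

We prove Lemma 3 for the temperature parameter. The idea is that the tangent is correlated with the displacement of the particle, which the current velocities do not determine.

Follow one particle, and put $y_k=w_k-Uv_k$ and $\chi_k=v_k-v_0$. Both vanish at $k=0$. In a collision,
$$y'=y+D(y-y_*)+\beta,\qquad\beta=DUu-\tfrac12Uz .$$
For a fixed pair, $|\mathbb E\beta|\le C\bar\tau|u|$ and $\mathbb E|\beta|^2\le C\bar\tau|u|^2$. The conditional mean increment of $|y|^2$ is thus at most $C\bar\tau(|y|^2+|y_*|^2+|u|^2)$. By (11) and exchangeability,
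$$\mathbb E|y_{k+1}|^2\le(1+ChL)\,\mathbb E|y_k|^2+Ch .$$
The increments of $\chi_k$ have conditional mean $O(h)$, by (11), and $L^4$ norm $O(\sqrt h)$, by (3) and (5). Since $tL\to0$, Gronwall's and Burkholder's inequalities give
$$\|y_k\|_{L^2}+\|\chi_k\|_{L^4}\le C\sqrt t\qquad(k\le n).\tag{A.1}$$

For a fixed pair, the mean increment of $y\cdot\chi$ is $\frac12\mathbb E[z\cdot\beta]$ plus an error bounded by
$$C\bar\tau|u|\big(|y|+|y_*|+|\chi|\big)+C\bar\tau\big(|y|^2+|y_*|^2+|\chi|^2\big).$$
By (11) and (A.1), this error has expectation $O(h\sqrt t+hLt)=o(h)$. For the main term we use (4), (6) and $\operatorname{tr}U=1/2$, together with (3) and (R2) when $\tau>\tau_0$:
$$\mathbb E[z\cdot\beta]=\tfrac14\,Uu\cdot\nabla\operatorname{tr}\Sigma-\tfrac12\operatorname{tr}(U\Sigma)=-\frac h{4|u|}\big(1+O(\bar\tau)\big).$$
The relative velocity $u_k$ at step $k$ has law $\mathcal N(0,2I)$, so the last error also has expectation $o(h)$. By Cauchy–Schwarz,
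$$\mathbb E\big[\phi(v_0)/|u_k|\big]\ge\big(\mathbb E\sqrt{\phi(v_0)}\big)^2\big/\mathbb E|u_k|\ge c .$$
Multiplying the increments by $\phi(v_0)$ and summing gives $\mathbb E[\phi(v_0)\,y_n\cdot\chi_n]\le-ct$. Replacing $\phi(v_0)$ by $\phi(v_n)$ costs $O(t^{3/2})$, by (A.1). Hence
$$\mathbb E[\phi(v_n)\,y_n\cdot\chi_n]\le-ct .\tag{A.2}$$

Define $X\in\mathbb R^{3N}$ by
$$X_i=\frac12\sum_{k<n}\big(z_{k,i}-\lambda_1u'_{k,i}\big).$$
The subtracted terms are bounded by $C\bar\tau|u|$, which has conditional mean $O(h)$ and second moment $O(h^{5/3})$. So $X_i$ differs from the displacement of particle $i$ by $O(t+h^{1/3}\sqrt t)=o(\sqrt t)$ in $L^2$.

By reversibility, $\mathbb E[z\mid v',v_*']=\lambda_1u'$. Condition on the pairing at step $k$ and on all later velocities and pairings. The $k$-th summand of $X$ is then centered, and its covariance is block diagonal with bounded blocks. Thus $X$ is a sum of backward martingale differences, and
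$$\mathbb E[X\mid V_n]=0,\qquad\operatorname{Cov}(X\mid V_n)\preceq CnI,\qquad\mathbb E|X|^2\le CtN .$$
Put $\overline W=W_n-\mathbb E[W_n\mid V_n]$ and $\mathbf C=\operatorname{Cov}(W_n\mid V_n)$. Then (A.1) and (A.2) give
$$\mathbb E\operatorname{tr}\mathbf C\le CtN,\qquad\big|\mathbb E[\overline W\cdot\boldsymbol\phi X]\big|\ge ctN .$$

Let $\Pi$ be the spectral projection of $\mathbf C$ onto eigenvalues above $h^{-2}$, and set $\mathbf S=(I-\Pi)\mathbf C$. The first two properties in Lemma 3 are immediate.

The rank of $\Pi$ is at most $h^2\operatorname{tr}\mathbf C$. Therefore $\mathbb E|\Pi\boldsymbol\phi X|^2\le Cnh^2tN\le ChtN$, and so
$$\big|\mathbb E[\Pi\overline W\cdot\boldsymbol\phi X]\big|\le C\sqrt h\,tN .$$
For small $h$ it follows that
$$ctN\le\big|\mathbb E[(I-\Pi)\overline W\cdot\boldsymbol\phi X]\big|\le\big(\mathbb E\operatorname{tr}(\boldsymbol\phi\mathbf S)\big)^{1/2}(CtN)^{1/2}.$$
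This is the third property. ∎

## Appendix B. The adjoint equation over the last steps

We prove Lemma 4. Put $\mathcal A=\mathcal P-I$. For a multi-index $\ell$, define
$$\mathcal A_\ell g(v)=\int\partial^\ell\mu(v-u)\,\mathbb E\big[g(v+\tfrac z2)-g(v)+g(v-u-\tfrac z2)-g(v-u)\big]\,du,$$
so that $\mathcal A_0=\mathcal A$. The law of $z$ depends only on $u$. Leibniz's rule therefore gives
$$\partial^\ell\mathcal Ag=\sum_{\ell'\le\ell}\binom\ell{\ell'}\mathcal A_{\ell'}\,\partial^{\ell-\ell'}g .\tag{B.1}$$

By Taylor's formula and (3), the expectation in $\mathcal A_\ell g$ is bounded by $Ch|u|^{-1}$ times the supremum of $|\nabla^2g|$ on the ball of radius $|v|+|v_*|$. By induction, each derivative of $h^{-i}\mathcal A^ir$ is bounded by a polynomial independent of $h$. This proves the smoothness claim and gives
$$\|\mathcal A^ir\|_{H^4(\mu)}\le C_ih^i .\tag{B.2}$$

Next, $\mathcal P$ is a contraction on $L^2(\mu)$. Indeed, it fixes constants and preserves the mean. If $g$ has mean zero, then $\mathcal Pg(v)$ and $\mathcal Pg(v_*)$ are the conditional expectations of $g(v')+g(v_*')$ given $v$ and given $v_*$. Since $v$ and $v_*$ are independent, Bessel's inequality gives
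$$2\|\mathcal Pg\|_{L^2(\mu)}^2\le\mathbb E\big(g(v')+g(v_*')\big)^2=2\|g\|_{L^2(\mu)}^2 .$$

Each $\mathcal A_\ell$ is bounded on $L^2(\mu)$ uniformly in $h$. This follows from Cauchy–Schwarz, since $\partial^\ell\mu/\mu$ is a polynomial. By (B.1), $\partial^\ell\mathcal Pg$ equals $\mathcal P\partial^\ell g$ plus bounded operators applied to lower derivatives of $g$. Induction on $|\ell|$ gives
$$\|\mathcal P^ig\|_{H^4(\mu)}\le C(1+i)^4\,\|g\|_{H^4(\mu)} .\tag{B.3}$$

Finally, fix an integer $J\ge4/\eta$ and use the discrete Taylor formula
$$\mathcal P^j=\sum_{i=0}^J\binom ji\mathcal A^i+\sum_{i=0}^{j-J-1}\binom{j-1-i}J\mathcal P^i\mathcal A^{J+1}.$$
The coefficients in the second sum add up to $\binom j{J+1}$. For $j\le n$, (B.2) and (B.3) give
$$\|\mathcal P^jr-r\|_{H^4(\mu)}\le Ct+Ch^{-4}t^{J+1}\le Ct,$$
because $t\le h^\eta$. ∎
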